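# A One-Stage Proof of the Dunn–Bertsekas Theorem for Unconstrained Discrete-Time Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an unconstrained $N$-stage Bolza problem with twice continuously differentiable data, a Hilbert state space, and finite-dimensional controls, the Newton step near a nonsingular local minimizer is the unique solution of a linear-quadratic control problem. This theorem of Dunn and Bertsekas is proved here by a backward induction whose step is one application of the chain rule to one stage. The proof needs no Lagrangian, no summation by parts, and no derivative of the control-to-state map. The recursion carried by the induction is also the one that dynamic programming minimizes. It therefore leads directly to the known Riccati scheme, whose pivots are all positive definite exactly when the Hessian is.

**Key Words.** Discrete-time optimal control, Newton's method, chain rule, dynamic programming.

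## 1. Introduction

Let $J$ be a real $C^2$-function on a finite-dimensional real Hilbert space $\Omega$. A local minimizer $\xi$ of $J$ is called nonsingular if $\nabla^2J(\xi)$ is invertible. Wherever the Hessian is invertible, Newton's method moves from $u$ to $u+\delta u$, with

$$\delta u=-\nabla^2J(u)^{-1}\nabla J(u). \tag{1}$$

Dense elimination finds $\delta u$ in a number of operations of order $(\dim\Omega)^3$. In control problems, $\dim\Omega$ grows with the number of stages, and it is much cheaper to find $\delta u$ one stage at a time.

The objectives considered here have the Bolza form

$$J(u)=P(x_{N+1})+\sum_{i=1}^N l_i(x_i,u_i), \tag{2a}$$

$$x_1=a,\qquad x_{i+1}=f_i(x_i,u_i),\qquad 1\le i\le N. \tag{2b}$$

The states lie in a real Hilbert space $\mathscr X$ of any dimension, and $a\in\mathscr X$ is given. The controls $u_i$ lie in a finite-dimensional real Hilbert space $\mathscr U$, and $\Omega$ is the direct sum of $N$ copies of $\mathscr U$. The maps $P:\mathscr X\to\mathbb R$, $l_i:\mathscr X\times\mathscr U\to\mathbb R$, and $f_i:\mathscr X\times\mathscr U\to\mathscr X$ are of class $C^2$, and hence so is $J$. All inner products are written $\langle\cdot,\cdot\rangle$, and an asterisk denotes the adjoint.

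Under these assumptions, Dunn and Bertsekas (Ref. 1, Theorem 2.1) showed that, near a nonsingular local minimizer, $\delta u$ is the unique solution of a linear-quadratic control problem. They then computed it by dynamic programming. Pantoja (Ref. 2) obtained the algorithm independently, and an earlier stagewise Newton scheme is due to Dreyfus (Ref. 3).

The proof in Ref. 1 derives recursions for the first and second variations of the trajectory and simplifies the resulting sums by two summations by parts. Later treatments differentiate the stacked state equations twice (Ref. 4), or match the linearized adjoint equations with the optimality system of a quadratic program (Ref. 5). The shortest earlier proof known to the present writer is the Lagrangian argument (Ref. 6, Section 2.6; see also Ref. 7). It has four steps:

- form a Lagrangian in all the states and controls, and regroup it into stage Hamiltonians;
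- choose the multipliers to make it stationary in the states;
- compose it with the control-to-state map, and differentiate twice;
- identify the derivative of that map with the solution of the linearized state equations.

The resulting problem is afterward split into tail problems for dynamic programming.

In Section 2, these four steps are replaced by the single calculation (12). It shows that the linear-quadratic tail costs are the Taylor polynomials of the nonlinear tail costs, apart from the constant and one linear term. The Lagrangian proof is itself short, and it also rests on the chain rule. The saving is that nothing has to be assembled over the whole trajectory and then taken apart again.

The ingredients have a history. Expanding a cost-to-go through one stage is the basic step of Mayne's differential dynamic programming (Ref. 8), where it is applied to a model of the minimized cost. Closest to the present argument is the work of Mizutani and Dreyfus (Ref. 9), who differentiate unminimized costs-to-go to obtain recursions for the blocks of the Hessian. Neither this device nor the two theorems below are claimed as new. The contribution is the reduction of the proof to the induction (11)–(12), which treats the gradient, the adjoint equation, and the Hessian together. The formal continuous-time discussion in Ref. 1 is not taken up.

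## 2. Discrete-Time Optimal Control Problems

At a nonsingular local minimizer $\xi$, the Hessian is positive semidefinite and invertible, and hence positive definite. Since $\dim\Omega<\infty$ and $\nabla^2J$ is continuous, it remains positive definite for all $u$ near $\xi$. For such $u$, the increment (1) is the unique minimizer of

$$\langle\nabla J(u),v\rangle+\tfrac12\langle v,\nabla^2J(u)v\rangle. \tag{3}$$

It therefore suffices to identify (3) with a linear-quadratic objective. This will be done for every $u$.

Fix $u\in\Omega$, and let $x_1,\dots,x_{N+1}$ be given by (2b). Derivatives of $P$ are taken at $x_{N+1}$, and derivatives of functions belonging to stage $i$ are taken at $(x_i,u_i)$. The data of Ref. 1 are

$$A_i=\partial f_i/\partial x,\qquad B_i=\partial f_i/\partial u, \tag{4a}$$

$$\psi_{N+1}=\nabla P,\qquad \psi_i=\nabla_xl_i+A_i^*\psi_{i+1}, \tag{4b}$$

$$H_i=l_i+\langle\psi_{i+1},f_i\rangle,\qquad r_i=\nabla_uH_i, \tag{4c}$$

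$$Q_{N+1}=\nabla^2P,\qquad Q_i=\nabla^2_{xx}H_i,\qquad R_i=\nabla^2_{ux}H_i,\qquad S_i=\nabla^2_{uu}H_i. \tag{4d}$$

Here $\psi_{i+1}$ is held fixed when $H_i$ is differentiated, and $R_i$ maps $\mathscr U$ into $\mathscr X$. The linear-quadratic objective is

$$\phi(v)=\tfrac12\langle y_{N+1},Q_{N+1}y_{N+1}\rangle+\sum_{i=1}^Nq_i(y_i,v_i), \tag{5a}$$

$$q_i(y,v_i)=\langle r_i,v_i\rangle+\tfrac12\langle y,Q_iy\rangle+\langle y,R_iv_i\rangle+\tfrac12\langle v_i,S_iv_i\rangle, \tag{5b}$$

$$y_1=0,\qquad y_{i+1}=A_iy_i+B_iv_i. \tag{5c}$$

For a $C^2$-map $g$ and a base point $z$, write

$$Tg(d)=g'(z)d+\tfrac12g''(z)(d,d).$$

Thus (3) is $TJ(v)$. Since (4b) says that $\psi_i=\nabla_xH_i$, the definitions give

$$TH_i(y,v_i)=\langle\psi_i,y\rangle+q_i(y,v_i). \tag{6}$$

The only tool needed is the second-order chain rule,

$$T(g\circ h)(d)=g'\,Th(d)+\tfrac12g''(h'd,h'd), \tag{7}$$

in which $h$ is differentiated at $z$ and $g$ at $h(z)$. In words, one substitutes $Th(d)$ in the linear terms of $Tg$, and $h'd$ in its quadratic terms.

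Now write both objectives recursively. For $x,y\in\mathscr X$ and $w,v\in\Omega$, define the tail costs by

$$J_{N+1}(x,w)=P(x),\qquad \phi_{N+1}(y,v)=\tfrac12\langle y,Q_{N+1}y\rangle, \tag{8}$$

$$J_k(x,w)=l_k(x,w_k)+J_{k+1}(f_k(x,w_k),w), \tag{9}$$

$$\phi_k(y,v)=q_k(y,v_k)+\phi_{k+1}(A_ky+B_kv_k,v). \tag{10}$$

Then $J=J_1(a,\cdot)$ and $\phi=\phi_1(0,\cdot)$. Each $J_k$ is $C^2$. Each $\phi_k$ is a quadratic form in $(y,v)$ plus a linear function of $v$ alone. The claim is that, at the base point $(x_k,u)$,

$$TJ_k(y,v)=\langle\psi_k,y\rangle+\phi_k(y,v),\qquad 1\le k\le N+1. \tag{11}$$

For $k=N+1$, this is the definition of $\psi_{N+1}$ and $Q_{N+1}$. Suppose that it holds for $k+1$. The inner map in (9), namely $h(x,w)=(f_k(x,w_k),w)$, sends $(x_k,u)$ to $(x_{k+1},u)$, and

$$Th(y,v)=(Tf_k(y,v_k),\,v),\qquad h'(y,v)=(A_ky+B_kv_k,\,v).$$

These two substitutions differ only in the state component. The only linear term of $TJ_{k+1}$ that involves the state is the one with coefficient $\psi_{k+1}$. Hence (7), (4c), (6), and (10) give

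$$\begin{aligned}
TJ_k(y,v)&=Tl_k(y,v_k)+\langle\psi_{k+1},Tf_k(y,v_k)\rangle+\phi_{k+1}(A_ky+B_kv_k,v)\\
&=TH_k(y,v_k)+\phi_{k+1}(A_ky+B_kv_k,v)\\
&=\langle\psi_k,y\rangle+\phi_k(y,v).
\end{aligned} \tag{12}$$

This proves (11). Taking $k=1$ and $y=0$ gives $TJ=\phi$, which completes the proof of the following theorem.

**Theorem 2.1.** Let $\mathscr X$ and $\mathscr U$ be real Hilbert spaces with $\dim\mathscr U<\infty$, and let $J$ be defined by (2), with $P$, $l_i$, and $f_i$ of class $C^2$. For every $u\in\Omega$, the linear-quadratic objective $\phi$ defined by (4)–(5) equals (3). If $\xi$ is a nonsingular local minimizer of $J$, then for all $u$ sufficiently near $\xi$, the Hessian $\nabla^2J(u)$ is positive definite and the Newton increment (1) is the unique minimizer of $\phi$.

It remains to compute this minimizer. Equation (10) is already in the form required by dynamic programming (Ref. 10), and the standard calculation is included for completeness. Starting from $\beta_{N+1}=0$ and $\theta_{N+1}=Q_{N+1}$, form, for $k=N,\dots,1$,

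$$K_k=S_k+B_k^*\theta_{k+1}B_k,\qquad L_k=R_k^*+B_k^*\theta_{k+1}A_k,\qquad g_k=r_k+B_k^*\beta_{k+1}. \tag{13a}$$

Stop if the pivot $K_k$ is not positive definite. Otherwise, put

$$\gamma_k=-K_k^{-1}g_k,\qquad \Gamma_k=-K_k^{-1}L_k, \tag{13b}$$

$$\beta_k=A_k^*\beta_{k+1}+\Gamma_k^*g_k,\qquad \theta_k=Q_k+A_k^*\theta_{k+1}A_k+L_k^*\Gamma_k. \tag{13c}$$

Since $L_k^*\Gamma_k=-L_k^*K_k^{-1}L_k$, all the operators $\theta_k$ and $K_k$ are self-adjoint.

Recall that a quadratic function on a finite-dimensional space has exactly one minimizer if and only if its Hessian is positive definite. Regard $\phi_k(y,\cdot)$ as a function of $v_k,\dots,v_N$, the only controls it involves. The claim is that, if $K_N,\dots,K_k$ are positive definite, then for every $y$ this function has exactly one minimizer, generated from $y_k=y$ by

$$v_i=\gamma_i+\Gamma_iy_i,\qquad y_{i+1}=A_iy_i+B_iv_i,\qquad k\le i\le N, \tag{14}$$

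and that its minimum value is

$$\alpha_k+\langle\beta_k,y\rangle+\tfrac12\langle y,\theta_ky\rangle, \tag{15}$$

where $\alpha_k$ does not depend on $y$.

For $k=N+1$ there are no controls, and the claim holds with $\alpha_{N+1}=0$. Suppose that $K_N,\dots,K_{k+1}$ are positive definite and that the claim holds for $k+1$. For each $v_k$, the minimum of (10) over $v_{k+1},\dots,v_N$ is attained at exactly one point, and it equals

$$\begin{aligned}
&\tfrac12\langle v_k,K_kv_k\rangle+\langle v_k,g_k+L_ky\rangle\\
&\qquad+\alpha_{k+1}+\langle A_k^*\beta_{k+1},y\rangle+\tfrac12\langle y,(Q_k+A_k^*\theta_{k+1}A_k)y\rangle.
\end{aligned} \tag{16}$$

Consequently, for each $y$,

$$\phi_k(y,\cdot)\text{ has exactly one minimizer}\iff K_k\text{ is positive definite}. \tag{17}$$

In that case, (16) is minimized at $v_k=\gamma_k+\Gamma_ky$, where its first two terms add up to

$$-\tfrac12\langle g_k+L_ky,K_k^{-1}(g_k+L_ky)\rangle=\tfrac12\langle g_k,\gamma_k\rangle+\langle\Gamma_k^*g_k,y\rangle+\tfrac12\langle y,L_k^*\Gamma_ky\rangle.$$

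Together with (13c), this gives (15) and proves the claim.

If all $N$ pivots are positive definite, then $\phi=\phi_1(0,\cdot)$ has exactly one minimizer. By Theorem 2.1, $\nabla^2J(u)$ is then positive definite and that minimizer is $\delta u$.

Conversely, suppose that $\nabla^2J(u)$ is positive definite. Since $q_i(0,0)=0$ for all $i$, one has

$$\phi_k(0,v)=\phi(0,\dots,0,v_k,\dots,v_N).$$

This restriction of $\phi$ has a positive-definite Hessian, and hence exactly one minimizer. Applying (17) with $y=0$ shows in turn that $K_N,\dots,K_1$ are positive definite. The following result has now been proved.

**Theorem 2.2.** Let the spaces and maps be as in Theorem 2.1, and let $u\in\Omega$ be arbitrary. Then $\nabla^2J(u)$ is positive definite if and only if the recursion (13) produces $N$ positive-definite pivots. In that case, (14) with $k=1$ and $y_1=0$ generates the Newton increment.

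The resulting procedure is Algorithm A1 of Ref. 1. By Theorems 2.1 and 2.2, it runs to completion whenever $u$ is sufficiently near a nonsingular local minimizer.

**Algorithm A1**

Step 1. From $u$, compute the states by (2b).

Step 2. For $k=N,\dots,1$, evaluate (4) and (13). If a pivot is not positive definite, stop and report that $\nabla^2J(u)$ is not positive definite.

Step 3. Run (14) forward from $y_1=0$, and return $\delta u=(v_1,\dots,v_N)$.

**Note 2.1.** The linear terms of (11) show that $\psi_k=\nabla_xJ_k(x_k,u)$ and $\nabla J(u)=(r_1,\dots,r_N)$. Thus the adjoint formula for the gradient is a by-product of (12) and need not be proved beforehand.

**Note 2.2.** The safeguard of Ref. 1 for pivots that are not positive definite is covered by the same argument. Replacing $S_k$ by $S_k+\lambda_kI$ adds $\tfrac12\lambda_k\|v_k\|^2$ to $\phi$ and preserves the form of (10). Choose each $\lambda_k\ge0$ in turn so that the modified pivot is positive definite, and let $\Lambda v=(\lambda_1v_1,\dots,\lambda_Nv_N)$. Then $\nabla^2J(u)+\Lambda$ is positive definite, and the algorithm returns $-(\nabla^2J(u)+\Lambda)^{-1}\nabla J(u)$. This is a descent direction whenever $\nabla J(u)\ne0$.

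**Note 2.3.** Let $\mathscr X=\mathbb R^n$ and $\mathscr U=\mathbb R^m$. Each stage of (13)–(14) uses a fixed number of matrix sums, products, and factorizations of size at most $n+m$. Apart from the evaluation of (2b) and (4), which is done once per stage, the algorithm therefore takes $O(N(n+m)^3)$ arithmetic operations.
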